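# Decentralized Decisions as Signatures of Gaussian Mixtures: From a Polynomial-Time Approximation Scheme to Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal design of decision rules for agents with dependent observations has been known to be NP-hard since the 1980s. The hardness proofs rely on specially constructed distributions, and they leave open the case of Gaussian noise. We determine the complexity of this case for a fixed number of agents with finitely many actions, whose observations follow a well-conditioned Gaussian mixture. If each agent observes a scalar, a globally $\epsilon$-optimal strategy can be computed deterministically in time polynomial in the input length and $1/\epsilon$. If each agent observes a vector in $\mathbb R^d$, the dependence on $\epsilon$ is $\exp(\log^{d+o(1)}(1/\epsilon))$, and the exponent $d$ is optimal under the Exponential Time Hypothesis. Under that hypothesis, therefore, a fully polynomial approximation scheme exists exactly when $d=1$. The algorithms treat each rule as a discretization of a Gaussian mixture and compress it to a few moments with a certified error.

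## 1 Introduction

In a team problem, several agents share one cost, but each acts on its own observation. The standard example is decentralized detection, where sensors send a few bits to a fusion center that chooses between hypotheses (Tenney and Sandell, 1981). When the observations are independent given the hypothesis, likelihood-ratio tests are optimal. Without independence, the discrete problem is NP-hard already for two sensors (Tsitsiklis and Athans, 1985). For continuous teams with Lipschitz data, an algorithm polynomial in $1/\epsilon$ would imply P = NP (Papadimitriou and Tsitsiklis, 1986).

These results do not cover Gaussian observations, and Gaussianity does not restore the simple structure. Willett et al. (2000) showed that single thresholds need not be optimal even for two sensors observing a mean shift in correlated Gaussian noise. Alternating optimization of the rules offers no global guarantee, while exhaustive search over a discretized model takes time exponential in a power of $1/\epsilon$. We therefore ask: *can a team with dependent Gaussian observations be solved to global accuracy $\epsilon$ in time polynomial in $1/\epsilon$?*

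We take the notion of a signature from the work of Adams et al. (2026) on stochastic neural networks. They pass a Gaussian mixture through a nonlinear layer using its *signature*, the discrete distribution of its mass over a partition. They control the size of the representation by moment matching, certify the error, and optimize the resulting surrogate. A team with finite actions is itself a network of signature operations, with the partitions as design variables. Like them, we use moment matching, but we compress the partitions and match many moments rather than two. The main task is to optimize our surrogate globally.

Writing $n$ for $\log_2(1/\epsilon)$, our contributions are the following.

- For scalar observations, we give a deterministic algorithm whose dependence on the accuracy is $2^{O(n)}=\mathrm{poly}(1/\epsilon)$.
- For observations in $\mathbb R^d$, we give an algorithm with dependence $2^{O(n^d\log n)}$.
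- We rule out $2^{o((n/\log n)^d)}$ under the Exponential Time Hypothesis, and $2^{o(n^d)}$ under its gap version.

### 1.1 Related Works

Chen et al. (2012) identified dependent detection models in which simple rules remain optimal. Saldi et al. (2017) proved that quantized models of general teams are asymptotically exact, and noted that solving them typically takes exponential time. For Witsenhausen's problem, which has continuous actions, Olshevsky (2019) proved inapproximability under tailored noise, and Quartz et al. (2026) certified a Gaussian instance to within 0.01%. Golowich et al. (2022) obtained quasi-polynomial upper and lower bounds for observable single-agent problems with finite state spaces. To our knowledge, no polynomial scheme and no superpolynomial lower bound was known for the Gaussian teams considered here.

Several of our tools are borrowed. Enumerating a net after a low-rank approximation is standard (Alon et al., 2013). Here it would give $2^{O(n^{d+1})}$, which is superpolynomial even for $d=1$. Li and Schmidt (2015) used real algebraic solvers to fit Gaussian mixtures. Encoding intervals by polynomials comes from the Markov moment problem (Krein and Nudelman, 1977). Our quadrature follows the analytic parametrizations of Yomdin (2008) and Binyamini and Novikov (2019), and Lemma 6 is a quantitative form of Thom's encoding of roots (Coste and Roy, 1988). The link between Max-Cut and bilinear optimization over signs is also classical (see Alon and Naor, 2006).

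## 2 Notation

We write $[q]=\{1,\dots,q\}$, and $x^\alpha$ for the monomial with multi-index $\alpha$. The centered Gaussian density on $\mathbb R$ with variance $v$ is $\phi_v$. For $\epsilon\in(0,1/4]$ we set $n=\lceil\log_2(1/\epsilon)\rceil$. The input length is $L$, and time is measured in bit operations. Implicit constants may depend on the parameters $N,q,d,\tau$ of Section 4.

## 3 Preliminaries

### 3.1 Algebraic and Analytic Tools

**Fact 1** (Renegar, 1992; Basu et al., 2006, Chapter 13). *Consider at most three integer polynomials in $k$ variables, of degree at most $\Delta\ge2$ and with $b$-bit coefficients. In time $b^{O(1)}\Delta^{O(k)}$ one can compute real algebraic points meeting every connected component of every set obtained by fixing their signs.*

These components are path connected. Each point is represented through a single real algebraic number, so sign tests and root isolation at that point take time polynomial in the size of the data.

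**Fact 2** (Schottky's theorem). *If a holomorphic function on a disc omits the values $2$ and $3$ and has modulus at most $1$ at the center, then it is bounded by an absolute constant on the concentric disc of half the radius.*

### 3.2 Complexity Hypotheses

We use the Exponential Time Hypothesis (ETH; Impagliazzo et al., 2001) and its gap version for sparse formulas (Gap-ETH; Dinur, 2016). Through the linear-size reduction from 3-SAT (Papadimitriou and Yannakakis, 1991), they have the following standard consequences for multigraphs with $V$ vertices and $|\mathcal E|=O(V)$ edges.

- Under ETH, the maximum cut cannot be computed in time $2^{o(V)}$.
- Under Gap-ETH, there is $\eta>0$ such that it cannot be estimated within $\eta|\mathcal E|$ in time $2^{o(V)}$.

## 4 Problem Formulation

### 4.1 Gaussian Teams

Nature draws a scenario $\omega$ from a finite set with probabilities $\pi_\omega$, and then draws $(\xi_1,\dots,\xi_N)\sim\mathcal N(0,\Sigma_\omega)$ in $\mathbb R^{Nd}$. Agents $1,\dots,N$ act in order. Agent $i$ sees the actions of a set $\mathrm{pa}(i)\subseteq[i-1]$ and a vector $Y_i\in\mathbb R^d$:
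$$
Y_i=\mu_i(\omega,u_1,\dots,u_{i-1})+\xi_i,\qquad u_i=\gamma_i(Y_i,u_{\mathrm{pa}(i)})\in[q].
$$
Each map $\gamma_i(\cdot,z)$ is a *rule*, and their collection $\gamma$ is a *strategy*. For a cost $c(\omega,u)\in[0,1]$, let $J(\gamma)=\mathbb E\,c(\omega,u)$, and let $J^*$ be its infimum over measurable strategies.

The numbers $N,q,d$ and $\tau\ge1$ are fixed. The remaining data are rational inputs satisfying
$$
\|\mu_i\|_\infty\le\tau,\qquad I\preceq\Sigma_\omega\preceq\tau^2I. \tag{1}
$$
The number of scenarios is unrestricted.

**Remark 1.** The model includes parallel, tandem and tree detection networks. A fusion center is an agent whose own observation is uninformative. Every instance with nonsingular covariances satisfies (1) for some $\tau$ after rescaling.

### 4.2 Problem Statement

**Problem 1.** *Given a Gaussian team and $\epsilon$, find a strategy $\gamma$ and a rational $\hat J$ with $J(\gamma)\le J^*+\epsilon$ and $|\hat J-J^*|\le\epsilon$.*

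#### 4.2.1 Approach Outline

Section 5 replaces $J$ by a polynomial in $O(n^d)$ moments of the decision regions. Section 6 minimizes this polynomial over the moments that strategies can realize. Section 7 shows that Gaussian mixtures can encode nearly $n^d$ independent binary choices, which gives the lower bounds. All proofs are in Appendix A.

## 5 Compressing Signatures of Gaussian Mixtures

Adams et al. (2026) define signatures through Voronoi partitions, whereas a rule may induce any measurable partition. We summarize such partitions as follows. For a radius $R$ and a degree $D$, let $m(\gamma)$ collect the moments
$$
m_{i,z,v,\alpha}=\int_{[-1,1]^d}x^\alpha\,\mathbf 1\{\gamma_i(Rx,z)=v\}\,dx,\qquad \alpha\in\{0,\dots,D\}^d.
$$

**Proposition 1.** *In time $\mathrm{poly}(L,n)$ one can compute integers $R=O(\sqrt n)$ and $D=O(n)$, and a polynomial $F$ with dyadic coefficients of $O(n)$ bits, such that*
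$$
|J(\gamma)-F(m(\gamma))|\le\epsilon/10\quad\text{for every strategy }\gamma.
$$
*Each monomial of $F$ is a product of $N$ moments, one from each agent.*

The size of $F$ does not depend on the number of mixture components. The strategies can be compressed as well. Let $t\in\mathbb R^M$, with $M=O(n^d)$, list the coefficients of polynomials $P_{i,z,v}$ with exponents in $\{0,\dots,D\}^d$. The strategy $\gamma_t$ plays the smallest $v$ minimizing $P_{i,z,v}(Y_i/R)$ when $Y_i\in[-R,R]^d$, and plays $1$ otherwise.

**Proposition 2.** *Let $B$ be a nonzero polynomial on $\mathbb R^M$ of degree at most $\Delta$. There is a point $t^*$ with dyadic coordinates of $O(n+\log\Delta)$ bits such that $B(t^*)\ne0$ and $F(m(\gamma_{t^*}))\le J^*+\epsilon/5$.*

The polynomial $B$ will let us avoid degenerate configurations.

## 6 Algorithmic Framework

### 6.1 Scalar Observations

For $d=1$, each rule of $\gamma_t$ switches action at most $q^2D$ times in the rescaled interval $(-1,1)$. Taking the switch points as unknowns gives $O(n)$ variables and degree $O(n)$, so Fact 1 would cost $2^{O(n\log n)}$. We remove the logarithm by passing to symmetric functions of the switch points.

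For a given rule and $v\ne w$, let $p_{vw}$ be the monic polynomial whose roots are the points where the rule switches from $v$ to $w$. The *type* of the rule consists of the degrees of these polynomials, its first action $v_-$ and its last action $v_+$. If $s_j(p)$ is the sum of the $j$th powers of the roots of $p$, then the moments of the rule satisfy
$$
(j+1)m_{v,j}=\sum_{w\ne v}\big(s_{j+1}(p_{vw})-s_{j+1}(p_{wv})\big)+\mathbf 1\{v=v_+\}-(-1)^{j+1}\mathbf 1\{v=v_-\}. \tag{2}
$$
We treat both the coefficients and the power sums as unknowns. For $p=x^k+c_1x^{k-1}+\dots+c_k$, with $c_j=0$ for $j>k$, they are linked by Newton's identities
$$
s_j+c_1s_{j-1}+\dots+c_{j-1}s_1+jc_j=0,\qquad 1\le j\le D+1. \tag{3}
$$
We also require $\Pi=(x^2-1)\prod_{v\ne w}p_{vw}$ to have no repeated root. This is expressed by
$$
a\Pi+b\Pi'=1, \tag{4}
$$
where $a$ and $b$ are unknown polynomials of degree less than $\deg\Pi$.

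Fix a type for every rule, and let $\mathcal V$ be the real solution set of (3) and (4) for all rules. This system has $O(n)$ variables and bounded degree. It does not say that the roots are real or correctly ordered, but those conditions need not be imposed.

**Lemma 3.** *If one point of a connected component of $\mathcal V$ encodes a strategy, then every point of that component encodes a strategy, whose moments are given by (2).*

**Algorithm 1 (scalar observations).**

1. Compute $F$ from Proposition 1.
2. For every choice of types with at most $q^2D$ switches per rule, substitute (2) into $F$.
3. For every multiple $\lambda$ of $\epsilon/100$ in $[-1,2]$, apply Fact 1 to $F-\lambda$ and to the sum of squares of the equations (3) and (4).
4. Among the sampled points of $\mathcal V$ that encode strategies, choose one minimizing $F$ to within $\epsilon/100$. Return its strategy, with rounded switch points, and its value.

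**Theorem 4.** *For $d=1$, Algorithm 1 solves Problem 1 in time $\mathrm{poly}(L,n)+(1/\epsilon)^{O(1)}$. Each returned rule has $O(\log(1/\epsilon))$ rational thresholds.*

### 6.2 Vector Observations

For $d\ge2$, the moments of $\gamma_t$ are generally transcendental functions of $t$. We approximate them in two stages.

Call an integer polynomial in $M+O(1)$ variables *small* if its degree and the bit sizes of its coefficients are $n^{O(1)}$. Resultants, discriminants, greatest common divisors and square-free parts of small polynomials are small, and can be computed in time $n^{O(M)}$. Call a function $G$ with values in $[-1,1]$ *tame* if it comes with nonzero small polynomials $B(w)$ and $E(w,z)$ such that, on $\{B\ne0\}$, it is continuous and satisfies $E(w,G(w))=0$.

**Lemma 5.** *Let $G(w,y)$ be tame, with $y$ scalar, and let $K=n^{O(1)}$. In time $n^{O(M)}$ one can construct a nonzero small polynomial $B'$, a family of $n^{O(1)}$ tame functions $G_l$, and rationals $\nu_l$ of $n^{O(1)}$ bits such that*
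$$
\Big|\int_{-1}^1G(w,y)\,dy-\sum_l\nu_lG_l(w)\Big|\le2^{-K}\quad\text{whenever }B'(w)\ne0.
$$

Giving each $G_l$ its own variable would enlarge the exponent in Fact 1. Instead we approximate $G_l$ by a rational function, which requires telling it apart from the other roots of its polynomial.

**Lemma 6.** *If $\zeta\ne\zeta'$ are complex roots of a nonzero polynomial $E$, then for some $r\ge1$,*
$$
|E^{(r)}(\zeta')-E^{(r)}(\zeta)|>\tfrac13|E^{(r)}(\zeta)|.
$$

Thus coarse relative information about derivatives identifies a root, however close the roots are to each other.

**Theorem 7.** *For every fixed $d$, Problem 1 can be solved deterministically in time $\mathrm{poly}(L,n)+2^{O(n^d\log n)}$. The returned strategy is $\gamma_t$ for a real algebraic point $t$.*

## 7 Lower Bounds

Signed combinations of wide Gaussians can form narrow bumps, at the price of exponentially large coefficients.

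**Lemma 8.** *For $k\ge1$ and $\delta\in(0,1/2]$, there are $D_0=O(k\log(1/\delta))$, disjoint sets $I_1,\dots,I_k\subset\mathbb R$ and probability densities*
$$
\beta_a=\sum_{j=D_0}^{4D_0}c_{aj}\,\phi_{4D_0/j},\qquad a\in[k],
$$
*with $\int_{I_a}\beta_a\ge1-\delta$ and $\sum_j|c_{aj}|\le2^{O(D_0)}$. The coefficients can be computed to $b$ bits in time $\mathrm{poly}(D_0,b)$.*

Products of these bumps represent the vertices of a graph, and the signs of the coefficients become the two hypotheses.

**Theorem 9.** *Fix $d\ge1$, and restrict Problem 1 to $N=q=\tau=2$, zero means and diagonal covariances.*

1. *Under ETH, no algorithm solves it in time $L^{O(1)}2^{o((n/\log n)^d)}$.*
2. *Under Gap-ETH, no algorithm solves it in time $L^{O(1)}2^{o(n^d)}$.*

*Both statements also hold for binary detection with two one-bit sensors and an optimized fusion center.*

**Corollary 10.** *Assume ETH and fix $N,q,\tau\ge2$. Problem 1 is solvable in time $\mathrm{poly}(L,1/\epsilon)$ if and only if $d=1$.*

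## 8 Conclusion

Gaussian teams with finite actions and scalar observations admit a fully polynomial approximation scheme. Under Gap-ETH, the polynomial dependence on $1/\epsilon$ cannot be reduced to $(1/\epsilon)^{o(1)}$. For vector observations, our upper and lower bounds agree up to powers of $\log\log(1/\epsilon)$ in the exponent. The constants in the exponents depend on $N,q,d,\tau$, and we make no claim of practical efficiency. Teams with continuous actions, including Witsenhausen's problem, are not covered.

## Appendix A. Proofs

### A.1 Proofs of the Results in Section 5

**Proof of Proposition 1.** For $u\in[q]^N$, let
$$
A_u=\prod_i\{x_i:\gamma_i(Rx_i,u_{\mathrm{pa}(i)})=u_i\}.
$$
These sets partition $\mathbb R^{Nd}$. By induction over the agents, the team plays $u$ exactly when $(\mu(\omega,u)+\xi)/R\in A_u$. Let $f_{\omega,u}$ be the density of this vector given $\omega$. Then
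$$
J(\gamma)=\sum_u\int_{A_u}f_u,\qquad f_u=\sum_\omega\pi_\omega c(\omega,u)f_{\omega,u}.
$$
The contribution from outside $[-1,1]^{Nd}$ is at most $\mathbb P(\|\xi\|_\infty>R-\tau)$. This is at most $\epsilon/20$ for a suitable $R=O(\sqrt n)$.

By (1), $f_{\omega,u}=\kappa e^{-Q}$, where $\kappa\le R^{Nd}$ and $Q\ge0$ is a quadratic whose coefficients have absolute sum at most $Cn$. Truncating the exponential series before order $T$ gives an error of at most $\kappa(Cn)^T/T!$ on the cube. For a suitable $T=O(n)$, this is at most $2^{-Nd}\epsilon/40$. The truncated series has coefficients of size $2^{O(n)}$.

Average over $\omega$ and round to $O(n)$ bits. We obtain polynomials $\tilde f_u$ of degree at most $D=2T$, with $|f_u-\tilde f_u|\le2^{-Nd}\epsilon/20$ on the cube. Put
$$
F=\sum_u\int_{A_u\cap[-1,1]^{Nd}}\tilde f_u.
$$
Then $|J-F|\le\epsilon/10$. Since $A_u$ is a product set, each monomial integrates to a product of one moment per agent. ∎

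**Proof of Proposition 2.** Start from a strategy with $J\le J^*+\epsilon/20$, so that $F\le J^*+3\epsilon/20$. We replace the agents' rules in order. With all agents except $i$ fixed,
$$
F=\sum_z\int_{[-1,1]^d}\bar P_{z,\gamma_i(Rx,z)}(x)\,dx,
$$
for polynomials $\bar P_{z,v}$ with exponents in $\{0,\dots,D\}^d$ and coefficients of size $2^{O(n)}$.

If the coefficients of $P_{i,z,v}$ are within $\theta$ of those of $\bar P_{z,v}$, then playing the pointwise minimizer of $P_{i,z,v}$ increases $F$ by at most $2^{d+1}q^N(D+1)^d\theta$. Choose $\theta=2^{-O(n)}$ so that this is at most $\epsilon/(20N)$.

Each coefficient has $\Delta+1$ admissible dyadic values of $O(n+\log\Delta)$ bits. A nonzero polynomial of degree at most $\Delta$ cannot vanish on the resulting grid. Apply this to a nonzero coefficient of $B$, viewed as a polynomial in the later agents' parameters. We can thus fix the parameters of agent $i$ while keeping $B$ nonzero as a polynomial in the remaining ones. After $N$ steps we obtain $t^*$. ∎

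### A.2 Proofs of the Results in Section 6

**Proof of Lemma 3.** Follow a path in $\mathcal V$ from a point that encodes a strategy. Along the path, each $\Pi$ is real, monic and of fixed degree, and by (4) its roots are simple. The roots therefore move continuously and never meet.

A real root cannot leave the real axis, since it would have to separate from its own conjugate. Hence the roots stay real, keep their order, and remain roots of the same factors. They stay in $(-1,1)$ because $\pm1$ are also roots of $\Pi$. The sequence of switches is therefore unchanged, and every point of the path defines a strategy. Equations (3) determine the power sums uniquely, so (2) gives its moments. ∎

**Proof of Theorem 4.** Take $t^*$ from Proposition 2. A rule of $\gamma_{t^*}$ can switch only at a root of a nonzero difference $P_{i,z,v}-P_{i,z,w}$. After changing the rule at finitely many points, it has at most $q^2D$ distinct switches. The strategy thus gives a point of $\mathcal V$ for one of the enumerated choices of types.

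Let $\lambda$ be the first threshold strictly above its value of $F$. Fact 1 returns a point in the same component of $\mathcal V\cap\{F<\lambda\}$, and by Lemma 3 that point encodes a strategy. The selected strategy therefore has $F\le J^*+\epsilon/5+\epsilon/50$. Rounding its switch points to $O(n)$ bits changes $F$ by at most $\epsilon/100$. Proposition 1 now gives both requirements of Problem 1, since every strategy has $F\ge J^*-\epsilon/10$.

There are $n^{O(1)}$ choices of types and $O(1/\epsilon)$ thresholds. Each call to Fact 1 involves two polynomials of bounded degree in $O(n)$ variables, and takes time $2^{O(n)}$. Testing whether a sampled point encodes a strategy is done by root isolation within the same bound. ∎

**Proof of Lemma 5.** First normalize the pair $(B,E)$. Remove from $E$ all repetitions of factors, all factors not involving $z$, and the factors $z-2$ and $z-3$. Multiply $B$ by the removed factors that do not involve $z$, and by the leading coefficient and discriminant of the new $E$ in $z$. Define
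$$
C(w,y)=(y^2-1)B(w,y)E(w,y,2)E(w,y,3),\qquad S(w,a)=\operatorname{Res}_y\big(C(w,y),C(w,2a-y)\big).
$$
Both are nonzero and small. Where the leading coefficient of $C$ is nonzero, the roots of $S(w,\cdot)$ are the midpoints of pairs of roots of $C(w,\cdot)$. They include $\pm1$ and the real part of every root of $C(w,\cdot)$.

Let $B'$ be the product of the leading coefficients of $C$ and $S$ and the discriminant of the square-free part of $S$. On $\{B'\ne0\}$, the real roots $-1=a_0<\dots<a_k=1$ of $S$ in $[-1,1]$ are continuous, and their number is locally constant. Set $a_j=1$ for $k<j\le\deg S$.

The strip $a_{j-1}<\operatorname{Re}y<a_j$ contains no zero of $C(w,\cdot)$. On it, $E(w,y,\cdot)$ has constant degree and simple roots. Hence $G(w,\cdot)$ extends holomorphically to the strip and omits $2$ and $3$. Rescale $(a_{j-1},a_j)$ to $(0,1)$. By Fact 2, the extension is bounded by an absolute constant $C_0$ on each disc with center $y\in(0,1)$ and radius $\min(y,1-y)/2$.

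Partition $[2^{-K'},1-2^{-K'}]$ into $O(K')$ dyadic intervals, each of length $h$ at most one eighth of its distance to $\{0,1\}$. On each interval, interpolate at $K'$ equally spaced nodes. By Cauchy's estimate, the interpolation error is at most $C_0(4h)^{-K'}h^{K'}=C_04^{-K'}$. Integrating the interpolants gives a quadrature rule with rational nodes $c_l\in(0,1)$ and rational weights, independent of $w$. For $K'=K+O(1)$, its total error over all the intervals $(a_{j-1},a_j)$ is at most $2^{-K}$.

This rule is a linear combination of the functions
$$
G_{jl}(w)=\tfrac12(a_j-a_{j-1})\,G(w,y_{jl}),\qquad y_{jl}=a_{j-1}+c_l(a_j-a_{j-1}).
$$
They take values in $[-1,1]$. They are continuous on $\{B'\ne0\}$, because either $a_j=a_{j-1}$ locally or $B(w,y_{jl})\ne0$.

It remains to find their polynomials. Resultants give a nonzero small polynomial $E_1(w,y)$ vanishing at $y_{jl}$. When $a_j>a_{j-1}$, the polynomial $\operatorname{Res}_y(E_1,E)$ vanishes at $z=G(w,y_{jl})$. It is nonzero because every factor of $E$ involves $z$ and no factor of $E_1$ does. Further resultants account for the factor $(a_j-a_{j-1})/2$, and multiplying by $z$ covers the case $a_j=a_{j-1}$. Thus $G_{jl}$ is tame. ∎

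**Proof of Lemma 6.** Put $h=\zeta'-\zeta$, $a_r=E^{(r)}(\zeta)h^r$ and $b_r=E^{(r)}(\zeta')h^r$. Taylor's formula gives $b_r=\sum_{s\ge0}a_{r+s}/s!$. Choose $j$ maximizing $2^j|a_j|$. Then $j\ge1$, $a_j\ne0$ and $|a_{j-1}|\le2|a_j|$. Moreover,
$$
|b_{j-1}-a_{j-1}|\ge|a_j|\Big(1-\sum_{s\ge2}\frac{2^{1-s}}{s!}\Big)\ge0.7|a_j|>\tfrac13|a_{j-1}|.
$$
Since $a_0=b_0=0$, we have $j\ge2$. Take $r=j-1$. ∎

**Proof of Theorem 7.**

*Step 1: integration.* Each moment of $\gamma_t$ is the integral over $x$ of $x^\alpha$ times the indicator of a decision region in the cube. This integrand is tame in $(t,x)$. Indeed, take $E=z(z-x^\alpha)$, and let $B$ be the product of the factors $1-x_j^2$ and the differences of the rule's polynomials.

Apply Lemma 5 in $d$ rounds, choosing the precision in each round to offset the weights of the previous rounds. The exceptional sets in $x$ have measure zero unless $t$ is a zero of some nonzero small polynomial. Substituting into $F$ gives $n^{O(1)}$ tame functions $G=(G_l)$ of $t$, a polynomial $\tilde F$ and a nonzero small polynomial $B_0$ such that
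$$
|F(m(\gamma_t))-\tilde F(G(t))|\le\epsilon/100\quad\text{on }\{B_0\ne0\}. \tag{5}
$$
The polynomial $\tilde F$ has degree at most $N$ and coefficients of $n^{O(1)}$ bits. We normalize each pair $(B_l,E_l)$ as in Lemma 5 and include every $B_l$ as a factor of $B_0$. By construction, $G_l$ can be evaluated at an algebraic point using at most $d$ nested root isolations.

*Step 2: test polynomials.* For a root $\zeta$ of $E_l(t,\cdot)$, write $j_r(\zeta)=\partial_z^rE_l(t,\zeta)$. Let $e$ bound the degrees in $z$. Suppose $t$ has dyadic coordinates of $O(n)$ bits and $B_0(t)\ne0$. Then all these roots and derivatives are roots of nonzero integer polynomials of degree and bit size $n^{O(1)}$. Each is therefore zero or has modulus in $(2^{-H},2^H)$, for some $H=n^{O(1)}$.

Consider the centers $c=0$ and $c=\pm i2^j$, with integers $100\le i<200$ and $|j|\le H+8$. Put $h_0=2^{-H-1}$, and $h_c=|c|/20$ for $c\ne0$. Divide each annulus $h_c\le|v-c|\le2h_c$ into $2e^2+2e+1$ closed rings of equal width. For every $l$, every $1\le r\le\deg_zE_l$, every center $c$ and every boundary radius $\rho$, form
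$$
\prod_{\zeta,\zeta'}\big[(j_r(\zeta)-c)(j_r(\zeta')-c)-\rho^2\big],
$$
where the product is over ordered pairs of roots of $E_l(t,\cdot)$.

This expression is symmetric in the roots, so clearing denominators gives a small *test polynomial* in $t$. Since roots occur in conjugate pairs, it vanishes whenever some $j_r(\zeta)$ lies on the circle $|v-c|=\rho$. For fixed $l,r,c$, it is identically zero for at most $e^2$ radii. We also use the test polynomials obtained from $\prod_{\zeta,\zeta'}(\zeta\zeta'-4^H)$.

Let $B_1$ be the product of $B_0$ and all nonzero test polynomials, and choose $t^*$ by Proposition 2 for $B_1$. The bit size of $t^*$ depends only logarithmically on $\deg B_1\le n^{O(1)}H$, so $H$ can be fixed in advance to be valid at $t^*$.

Let $U$ be the component of $\{B_1\ne0\}$ containing $t^*$. Along paths in $U$, the roots are simple, move continuously and stay below $2^H$ in modulus. No derivative $j_r(\zeta)$ crosses a circle whose test polynomial is nonzero.

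*Step 3: selecting a root.* Call a ring *admissible* for $(l,r)$ if it meets three conditions:

- both of its boundary circles have nonzero test polynomials;
- it contains no value $j_r(\zeta)$;
- it surrounds $j_r(G_l(t))$.

By Step 2, admissibility does not depend on $t\in U$. An admissible ring exists for every $(l,r)$, as we check at $t^*$. Take $c=0$ if $j_r(G_l)=0$, and otherwise take a center with $|c-j_r(G_l)|\le|c|/100$. At most $2e^2+2e$ of its rings are excluded.

We claim that for every root $\zeta\ne G_l(t)$, some $j_r(\zeta)$ lies beyond the outer circle of a ring admissible for $(l,r)$. At $t^*$, take the index $r$ that Lemma 6 provides for the roots $G_l$ and $\zeta$, and suppose an admissible ring surrounds both derivatives. If $c\ne0$, they differ by at most $|c|/5$, whereas $|j_r(G_l)|/3\ge0.3|c|$. If $c=0$, both have modulus below $2^{-H}$, so both vanish. Each case contradicts Lemma 6. The claim extends to all of $U$ by following the roots along a path.

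Let $\rho$ now denote the middle radius of a ring, and define
$$
\hat G_l(t)=\sum_{\zeta}\zeta\prod_{(r,c,\rho)\text{ admissible}}\Big[1+\Big(\frac{j_r(\zeta)-c}{\rho}\Big)^{K}\Big]^{-1}.
$$
On $U$, the modulus of each ratio differs from $1$ by at least $n^{-O(1)}$. Each factor is therefore exponentially close to $0$ or $1$ as $K$ grows. For $\zeta=G_l(t)$ all factors are close to $1$, and for any other root some factor is close to $0$. Since $|\zeta|<2^H$, a suitable $K=n^{O(1)}$ gives
$$
|\tilde F(\hat G(t))-\tilde F(G(t))|\le\epsilon/100\quad\text{on }U. \tag{6}
$$
By symmetry in the roots, $\tilde F(\hat G)=\Phi_1/\Phi_2$ for computable small polynomials, with $\Phi_2\ne0$ on $U$.

*Step 4: the algorithm.* Use Fact 1 to sample every component of $\{B_1\ne0\}$. At each sample, determine the admissible rings and construct $\Phi_1,\Phi_2$. For each multiple $\lambda$ of $\epsilon/100$ in $[-1,2]$, apply Fact 1 to $B_1$, $\Phi_2$ and $\Phi_1-\lambda\Phi_2$. Evaluate $\tilde F(G(t))$ to within $\epsilon/100$ at all resulting points with $B_1\ne0$. Return the best point and its value.

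One of the initial samples lies in $U$. For that sample, take the first $\lambda$ strictly above $(\Phi_1/\Phi_2)(t^*)$. The second sampling returns a point in the same sign component as $t^*$, and that component lies in $U$. By (5) and (6), the returned strategy satisfies
$$
F(m(\gamma_t))\le F(m(\gamma_{t^*}))+\epsilon/10\le J^*+3\epsilon/10.
$$
Proposition 1 gives the required accuracy. After $F$ is computed, the total time is $n^{O(M)}=2^{O(n^d\log n)}$. ∎

### A.3 Proofs of the Results in Section 7

**Proof of Lemma 8.** Let $\ell$ be odd, let $r\ge1$ be an integer, and put $D_0=r\ell$. With $T_\ell$ the Chebyshev polynomial, define
$$
b(x)=(1-x^2)^{D_0}\Big(\frac{T_\ell(x)}{\ell x}\Big)^{2r}.
$$
This is a polynomial of degree at most $4D_0$ with $b(0)=1$. Since $|T_\ell(\sin\theta)|=|\sin\ell\theta|$, on $[-1,1]$ we have
$$
0\le b(x)\le\min\{1,\ (1-x^2)(\ell|x|)^{-2r}\}.
$$
Bernstein's inequality then gives $b(x)\ge1/2$ for $|x|\le1/(10D_0)$.

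Set $s_a=\frac12+\frac{2a-1}{4k}$ and $x_a(s)=1-\exp((s_a^2-s^2)/4)\in(-1,1)$. For $s\ge0$ and an absolute constant $c_0>0$,
$$
c_0\min(1,|s-s_a|)\le|x_a(s)|\le|s-s_a|.
$$
Hence $\int_0^\infty b(x_a(s))\,ds\ge1/(10D_0)$. Choose $\ell=O(k)$ with $c_0\ell\ge8k$. The part of this integral with $|s-s_a|\ge1/(4k)$ is at most
$$
2\int_{1/(4k)}^\infty(8kv)^{-2r}dv+(8k)^{-2r}\int_0^\infty2e^{(1-s^2)/4}ds=O(4^{-r}/k).
$$
Its share of the total is $O(r4^{-r})$, which is at most $\delta$ for a suitable $r=O(\log(1/\delta))$.

Let $\beta_a(y)$ be $b(x_a(y/\sqrt{2D_0}))$ divided by its integral, and let
$$
I_a=\big\{y:\big||y|/\sqrt{2D_0}-s_a\big|<1/(4k)\big\}.
$$
As a polynomial in $1-x$, the function $b$ involves only the powers $D_0,\dots,4D_0$, with coefficients of size $2^{O(D_0)}$. The $j$th power equals $e^{js_a^2/4}e^{-jy^2/(8D_0)}$, which is a multiple of $\phi_{4D_0/j}$. This gives the expansion and the bound on its coefficients. The normalizing constant is an explicit sum of Gaussian integrals and is at least $1/(10D_0)$, so the coefficients can be computed as stated. ∎

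**Proof of Theorem 9.** Consider a loopless multigraph with $V$ vertices, $1\le|\mathcal E|=O(V)$ edges, Laplacian $\Lambda$ and maximum cut $\mathrm{MC}$. Let $k=\lceil V^{1/d}\rceil$ and $\delta\le1/(16d)$. Products of the densities in Lemma 8 give densities $\beta_1,\dots,\beta_V$ on $\mathbb R^d$. Each has mass at least $1-d\delta$ on its own set $I_a$, and these sets are disjoint. Define
$$
\Psi(y_1,y_2)=\sum_{a,b}\Lambda_{ab}\beta_a(y_1)\beta_b(y_2).
$$
For rules with values in $\{\pm1\}$, we have $\iint\Psi\gamma_1\gamma_2=x^\top\Lambda x'$, where $x_a=\int\beta_a\gamma_1$ and $x'_a=\int\beta_a\gamma_2$ lie in $[-1,1]$. Since $\Lambda\succeq0$, the Cauchy–Schwarz inequality and convexity give $|x^\top\Lambda x'|\le4\mathrm{MC}$.

Conversely, let both rules follow a maximum cut on the sets $I_a$. Each $x_a$ is then within $2d\delta$ of the corresponding sign. As $\sum_{a,b}|\Lambda_{ab}|=4|\mathcal E|$,
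$$
4\mathrm{MC}-16d\delta|\mathcal E|\le\sup_{\gamma_1,\gamma_2}\iint\Psi\gamma_1\gamma_2\le4\mathrm{MC}. \tag{7}
$$

The function $\Psi$ is a linear combination of at most $(3D_0+1)^{2d}$ centered Gaussian densities, with diagonal covariances $\Sigma_\omega$ between $I$ and $4I$. Round its coefficients to rationals $\kappa_\omega$ with total error at most $\delta$, and put $Z=\sum_\omega|\kappa_\omega|$. Then $Z\le2^{O(D_0)}|\mathcal E|$. Also $Z\ge1/2$, by (7) and $\mathrm{MC}\ge|\mathcal E|/2$.

Define a team by
$$
\pi_\omega=|\kappa_\omega|/Z,\qquad c(\omega,u)=\mathbf 1\{u_1u_2\ne\operatorname{sign}\kappa_\omega\}.
$$
For every strategy, $Z(1-2J(\gamma))$ is within $\delta$ of $\iint\Psi\gamma_1\gamma_2$. Choose $n=\Theta(V^{1/d}\log(1/\delta))$ large enough that $\epsilon=2^{-n}\le\delta/Z$. Any solution of Problem 1 then satisfies
$$
|Z(1-2\hat J)-4\mathrm{MC}|\le(16d|\mathcal E|+3)\delta.
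$$

For the first claim, take $\delta=1/(100d|\mathcal E|)$. The estimate determines $\mathrm{MC}$ exactly, and $(n/\log n)^d=O(V)$. For the second, take $\delta$ to be a sufficiently small constant. The estimate determines $\mathrm{MC}$ within $\eta|\mathcal E|$, and $n^d=O(V)$. In both cases the team is constructed in time $\mathrm{poly}(V)$, so the stated running times contradict Section 3.2.

For detection, let $\operatorname{sign}\kappa_\omega$ be the hypothesis. The mean decision of any possibly randomized fusion rule has the form $\chi_0+\chi_1u_1+\chi_2u_2+\chi_{12}u_1u_2$, with $|\chi_{12}|\le1$. The rows and columns of $\Lambda$ sum to zero, so the first three terms integrate to zero against $\Psi$. Optimizing the fusion rule therefore leaves (7) unchanged. ∎

**Proof of Corollary 10.** The case $d=1$ is Theorem 4. For $d\ge2$ we have $n=o((n/\log n)^d)$, so Theorem 9 excludes time $L^{O(1)}2^{O(n)}$. Larger $N$ and $q$ are handled by adding agents that do not affect the cost and by duplicating actions. ∎
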